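\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Overhead of Optimally Pipelining a Bidirectional Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduction of a message of size $m$ on $p$ processors is often measured
against the sum $\alpha\log_2p+\beta m+\frac{p-1}{p}\gamma m$ of its latency,
bandwidth and computation bounds. We determine by how much the optimal time
exceeds this sum, up to absolute constant factors and an additive $O(\alpha)$.
The system is bidirectional, one-ported and fully connected, with no global
rounds and no overlap of communication and computation. We assume an
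associative and commutative operation, an arbitrarily divisible message,
$p\ge3$, $\gamma\le\beta$ and $\beta m\ge\alpha$. For $\gamma=0$, and hence for
broadcast, the excess has order $\sqrt{\alpha\beta m}+\alpha\log\log p$, whereas
round-optimal pipelining pays $\sqrt{\alpha\beta m\log p}$. For a fixed machine
with $\gamma>0$ the excess is only logarithmic in $m$. As $p$ grows, the optimal
time is smaller than that of a reversed round-optimal broadcast by a factor of
up to two. The constants in our construction are large, and the result is
theoretical.
\end{abstract}

\section{Introduction}\label{intro}
Many parallel programs spend much of their time in collective operations, and
reduction is among the most common. Each of $p$ processors has a message of
size $m$, and the entry-wise combination of these messages is wanted on one
processor, the root. We study a bidirectional, fully connected system in which
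sending $s$ elements takes time $\alpha+\beta s$ and combining them takes time
$\gamma s$. The operation is associative and commutative.

The usual method is to cut the message into equal segments and pipeline them.
With the fewest possible rounds and the best segment size, this takes time
\begin{equation}\label{eq:pipe}
T_{eq}=\Big[\big((\lceil\log_2p\rceil-1)\alpha\big)^{1/2}
+\big((\beta+\gamma)m\big)^{1/2}\Big]^2,
\end{equation}
up to rounding. A reversed round-optimal broadcast attains this time, and Lowery
and Langou~\cite{LL} conjecture from simulations that their bi-greedy algorithm
does too. They plot it against a reference line, the sum of the separate lower
bounds for the three terms. Without its ceiling, that line is
\begin{equation}\label{eq:ref}
R=\alpha\log_2p+\beta m+\tfrac{p-1}{p}\gamma m .
\end{equation}
They remark that a reversed broadcast need not be optimal once $\gamma>0$. They
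also ask whether unequal segments can gain more on long messages than the few
percent seen in their unidirectional experiments.

In this paper we find how close a bidirectional reduction can come to the
reference line. We treat the message as arbitrarily divisible, as
formula~\eqref{eq:pipe} does, and assume $p\ge3$, $\eps=\gamma/\beta\le1$ and
$\mu=\beta m/\alpha\ge1$. Let
\[
G(\mu,\eps)=\frac{\ln(1+\eps\sqrt\mu)}{\eps},\qquad G(\mu,0)=\sqrt\mu .
\]
Theorem~\ref{main} shows that, up to an additive $9\alpha$, the optimal time is
\[
R+\alpha\,\Theta\Big(\log\log p+G(\mu,\eps)+G\big(\tfrac\mu p,\tfrac\eps p\big)\Big),
\]
with absolute constants.

For $\gamma=0$ this removes the factor $\sqrt{\log p}$ from the cross term
of~\eqref{eq:pipe}, and shows that the remaining square root is necessary. For
$\gamma>0$ and long messages the square root disappears. The reason is that
computation can be moved between the root and the other processors, which lets
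segment sizes vary geometrically while no processor waits. When
$(\beta+\gamma)m=\alpha\log_2p$ and $p\to\infty$, the optimal time is
asymptotically half of~\eqref{eq:pipe}.

Section~\ref{lower} proves the lower bound. Section~\ref{small} gives a simple
algorithm that matches it when $p$ is bounded, and Section~\ref{large} treats
the remaining values of $p$.

\section{Model}\label{model}
We use the bidirectional model of~\cite{LL}, with linear costs~\cite{Hockney}.
The processors are $0,\dots,p-1$ and the root is $0$. The entries of the message
are indexed by the interval $[0,m)$. Sets of indices are finite unions of
intervals, and their size $|\cdot|$ is their length.

Every processor has one sending port and one receiving port. A \emph{packet} of
size $s$ occupies the sending port of one processor and the receiving port of
another for time $\alpha+\beta s$. It may contain any partial results that the
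sender has when it starts, and these can be used when it ends. Combining two
partial results on a set of size $s$ takes time $\gamma s$ and blocks both ports.
A schedule is a finite collection of packets and computations with arbitrary
starting times. We write $T^*$ for the infimum of the completion times.

Nothing is known about the operation except that it is associative and
commutative. The result at each index is therefore computed by a binary tree
whose leaves are the $p$ operands. After useless work is removed, every partial
result is used once and is in one place at a time.

We describe all schedules with time reversed. The root then starts with one
\emph{copy} of every index. A processor can \emph{duplicate} copies at cost
$\gamma$ per unit, and a packet moves copies from sender to receiver. At the end
each processor must have exactly one copy of every index, so every index is
duplicated $p-1$ times. For $\gamma=0$ this is the ordinary broadcast problem
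(without coding).

From now on the unit of time is $\alpha$ and the unit of size is $\alpha/\beta$.
Thus $\alpha=\beta=1$, $\gamma=\eps$, and our standing assumptions are
\[
p\ge3,\qquad m\ge1,\qquad 0\le\eps\le1 .
\]
We put $L=\log_2p$, so that $R=L+m+\frac{p-1}{p}\eps m$, and
\[
\Delta=\log_2L+G(m,\eps)+G(m/p,\eps/p).
\]
The function $G$ enters both bounds through the integral
$I(m,\eps,f)=\int_0^m dy/(f+\eps y)$.

\begin{lemma}\label{G}
For any $m,f>0$ and $0\le\eps\le1$, the number $G=G(m,\eps)$ satisfies:
\begin{enumerate}[(i)]
\item $\max\big\{\ln(1+\sqrt m),\,\frac{\sqrt m}{1+\eps\sqrt m}\big\}\le G\le\sqrt m$;
\item $I(m,\eps,f)\ge G$ if $f\le G$, and $I(m,\eps,f)\le2G$ if $f\ge G$;
\item $\int_0^m\frac{dy}{pf+\eps(m-y)/p}=I(m/p,\eps/p,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity we may take $\eps>0$. Part (i) holds because $G$ decreases in
$\eps$ and $x/(1+x)\le\ln(1+x)\le x$. For (ii), we have
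$I=\eps^{-1}\ln(1+\eps m/f)$. If $f\le G$ then $m/f\ge\sqrt m$. If $f\ge G$ then
$1+\eps m/f\le(1+\eps\sqrt m)^2$ by (i). For (iii), substitute $m-y=pv$.
\end{proof}

\section{Standard Algorithms and Related Work}\label{related}
Broadcasting $q$ segments takes $\lceil L\rceil+q-1$ rounds. This was achieved by
Johnsson and Ho~\cite{JH} for powers of two, and for general $p$ by Bar-Noy et
al.~\cite{BKS} and by Tr\"aff and Ripke~\cite{TR}. Tr\"aff~\cite{Traff} computes
such schedules in logarithmic time and applies them to reduction. All of these
lead to~\eqref{eq:pipe}, which is the best time we know of in the literature
with the optimal bandwidth term. The two-tree algorithm of Sanders et
al.~\cite{SST} also has a cross term of order $\sqrt{mL}$.

The butterfly algorithm of Rabenseifner~\cite{Rab} has the optimal computation
term, but it roughly doubles the other two. Hybrids of scattering, trees and
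gathering~\cite{Chan} lower its latency but not its bandwidth term.

The closest lower bounds are those of Beauquier et al.~\cite{BDP}, who give tight
trade-offs between the number of rounds and the transmission cost of a
broadcast. They assume global rounds and have no computation term. Our
schedules run many short packets alongside one long packet, so those bounds do
not apply to them. Lowery and Langou~\cite{LL} prove optimality in a
unidirectional system, for a given segmentation reduced in order. Recent
optimality results for general networks~\cite{ZK,Yang} concern bandwidth alone.

Our construction borrows several known tools. These are recursive halving and
doubling~\cite{Rab,Chan}, the use of Birkhoff's theorem in preemptive
scheduling~\cite{GS}, and broadcast trees of bounded degree~\cite{BHLP}. Growing
segment sizes are familiar from divisible load scheduling~\cite{BGM}.

\section{Lower Bounds}\label{lower}
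Fix a reversed schedule of length $T$ with no empty packet, and let
\[
f=T-R+9 .
\]
We will show that each term of $\Delta$ is $O(f)$.

Think of a packet as a start-up of length $1$, after which its copies pass at
unit speed in some fixed order. Let $r(y)$ be the time at which the first copy
of index $y$ leaves the root. Relabel the indices so that $r$ is increasing. Then
$r(y)\ge y$, and $r(y')-r(y)\ge y'-y$ for $y'\ge y$.

Three kinds of work are called \emph{useful}: duplicating, sending the first copy
of an index (for the root), and receiving one's first copy of an index (for any
other processor). The rest of a processor's time in $[0,T]$ is its \emph{waste}.
The useful work totals $pm+(p-1)\eps m$, so the total waste is $p(L+f-9)$.

A processor has a copy of an index when it duplicates it, and it ends with only
one. This gives a fact that we use several times.
\begin{itemize}
\item[(D)] From any instant on, a processor duplicates an index no more often
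than it sends it.
\end{itemize}

\subsection{The waste budget}
For $y\in[0,m)$, record for each non-root processor the starting time of the
first packet that brings it an index $\ge y$. Sort these times as
$\theta_1(y)\le\dots\le\theta_{p-1}(y)$. Let $\ell_j=\log_2(j+1)-2$. Since
$p!\ge(p/e)^p$,
\begin{equation}\label{eq:ell}
\textstyle\sum_{j=1}^{p-1}\ell_j\ge p(L-4).
\end{equation}

\begin{lemma}\label{doubling}
For $j\ge2$ we have $\theta_j(y)\ge r(y)+\max\{0,\ell_j\}$.
\end{lemma}

\begin{proof}
Let $u(t)$ count the root and the processors that have finished receiving a
packet with an index $\ge y$ by time $t$. Then $u(t)=1$ for $t<r(y)$. Packets
last at least $1$, so $u(t)\le2u(t-1)$, and $u(t)\le2^{t-r(y)+1}$ for
$t\ge r(y)$. Each of the $u(t)$ processors is sending at most one packet at time
$t$. Hence $j\le2u(\theta_j(y))-1$, which gives both bounds.
\end{proof}

Let $M$ be the number of packets received by non-root processors. Let $E$ be the
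total size of the copies they receive other than first copies. Let $W$ be the
waste of the root.

\begin{lemma}\label{budget}
$M+E+W\le p(f-5)$. In particular $f\ge5$.
\end{lemma}

\begin{proof}
The non-root processor of rank $j$ is idle until $\theta_j(0)\ge\ell_j$. This
waste is disjoint from the start-ups counted by $M$, from $E$ and from $W$.
Subtract~\eqref{eq:ell} from the total waste.
\end{proof}

\subsection{The terms that depend on the message size}
If the root is not far ahead of the other processors, then they must start new
packets often. We bound the lead of the root in two ways, once from the
beginning of the schedule and once from its end.

\begin{lemma}\label{window}
Let $\lambda(y)$ be either of
\[
\lambda_1(y)=f+\eps y,\qquad \lambda_2(y)=2pf+\eps(m-y)/p .
\]
For every $y\in[0,m)$, at least $p/6$ packets to non-root processors start in
the interval $r(y)+L-3+[0,6\lambda(y))$.
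\end{lemma}

\begin{proof}
Write $r=r(y)$ and $\theta_j^*=\max\{\theta_j(y),r\}$. By Lemma~\ref{doubling},
$d_j=\theta_j^*-r-\ell_j\ge0$ for all $j$, and $\theta_j^*=\theta_j(y)$ for
$j\ge2$. We claim that
\begin{equation}\label{eq:dj}
\textstyle\sum_jd_j\le p(\lambda(y)-5).
\end{equation}
The useful work on the indices $\ge y$ totals $(p+(p-1)\eps)(m-y)$. The processor
of rank $j$ does its part of this work after time $\theta_j^*$.

\emph{The case $\lambda_1$.} The root's part is at most $T-y$, because it spends
time $y$ on sending the smaller indices. Therefore
\[
\textstyle\sum_j(T-\theta_j^*)+T-y\ge(p+(p-1)\eps)(m-y).
\]
This rearranges to $\sum_j(\theta_j^*-y)\le p(L+f-9)+(p-1)\eps y$. Now use
$r\ge y$ and~\eqref{eq:ell}.

\emph{The case $\lambda_2$.} After time $r$ the root sends at most $m-y+W$. By
(D) it duplicates no more than this, so
\[
T-r\le(1+\eps)(m-y)+2W .
\]
Likewise, over the whole schedule the root spends at most $\eps(m-y+W)$ on
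duplicating indices $\ge y$. Hence
\[
\textstyle\sum_j(T-\theta_j^*)\ge(p-1)(1+\eps)(m-y)-\eps(m-y+W).
\]
Together these give $\sum_j(\theta_j^*-r)\le2pW+\eps(m-y)$. Since $\ell_j\ge-1$
and $W\le p(f-5)$, we obtain~\eqref{eq:dj}.

There are at least $p/3$ ranks $j\ge p/2$. They satisfy $j\ge2$ and
$L-3\le\ell_j\le L-2$. By~\eqref{eq:dj}, at most $p/6$ of them have
$d_j>6(\lambda(y)-5)$. For the others, $\theta_j(y)$ lies in the stated interval.
\end{proof}

\begin{lemma}\label{lowG}
$G(m,\eps)\le72f$ and $G(m/p,\eps/p)\le800f$.
\end{lemma}

\begin{proof}
Take $\lambda=\lambda_1$, or take $\lambda=\lambda_2$ and assume $p\ge12$. Put
$y_0=0$ and $y_{i+1}=y_i+6\lambda(y_i)$ as long as $y_i<m$. The intervals of
Lemma~\ref{window} at these points are disjoint, so there are at most
$6M/p\le6f$ points $y_i<m$. Between $y_i$ and $y_{i+1}$ we have
$\lambda\ge\lambda(y_i)/2$. Thus $\int_0^mdy/\lambda(y)\le72f$.

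By Lemma~\ref{G}(ii) and (iii), it follows that $G(m,\eps)\le72f$, and that
$G(m/p,\eps/p)\le72f$ when $p\ge12$. For $p\le11$ use
$G(m/p,\eps/p)\le pG(m,\eps)$.
\end{proof}

\subsection{The term that depends on the number of processors}
Data that reaches many processors quickly must travel in very small packets. Let
$X_v(t)$ be the set of indices in the packets that processor $v$ has finished
receiving by time $t$.

\begin{lemma}\label{volume}
For $t\ge1$ we have $\sum_{v\ne0}|X_v(t)|\le16\cdot2^t/t$.
\end{lemma}

\begin{proof}
If $x\in X_v(t)$, there is a chain of packets $\pi_1,\dots,\pi_j$ from the root to
$v$, all containing $x$ and ending by time $t$. Each is sent by the receiver of
the previous one after that one ends. Let $\pi_i$ be the $a_i$-th packet that its
sender starts from the end of $\pi_{i-1}$ on (from time $0$ if $i=1$). The
sequence $(a_1,\dots,a_j)$ determines the chain.

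With $a=\sum a_i$ we have $a+\sum|\pi_i|\le t$. So the indices common to all
packets of the chain have size at most $(t-a)/j$. There are $\binom{a-1}{j-1}$
sequences for given $a$ and $j$. The sum in the lemma is therefore at most
\[
\sum_{1\le a\le t}\sum_{j=1}^a\binom{a-1}{j-1}\frac{t-a}{j}
=\sum_{1\le a\le t}(t-a)\frac{2^a-1}{a}.
\]
Since $1/a\le(1+t-a)/t$, this is at most
$\frac{2^t}{t}\sum_{i\ge0}(i+1)(i+2)2^{-i}=16\cdot2^t/t$.
\end{proof}

\begin{lemma}\label{lowL}
$\log_2L\le6f$.
\end{lemma}

\begin{proof}
As $f\ge5$, we may assume $\log_2L>8$. Let $t=L+\log_2L-8$, so $L\le t\le p/2$.
Lemma~\ref{volume} gives $\sum_{v\ne0}|X_v(t)|\le p/16$. Since $m\ge1$, this also
shows $t<T$.

Call $v$ \emph{rich} if it is the root or $|X_v(t)|>1$. Let $P$ be the set of
processors that are neither rich nor receiving from a rich processor at time
$t$. Then $|P|\ge p-2(p/16+1)\ge p/2$. Each member of $P$ does at most $2$ units
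of useful receiving before time $t$.

Next we bound the total time $C$ that members of $P$ spend duplicating before
time $t$. By (D), it is at most the total size of the copies with index in
$X_v(t)$ that the processors $v\in P$ ever send. A packet from $v$ to a non-root
processor carries at most size $1$ of distinct such indices, and its repeated
copies count in $E$. So these packets contribute at most $M+E$. The root receives
an index no more often than it sends it, and the indices in question all left
the root before time $t$. So packets to the root contribute at most $t+W$. Thus
$C\le pf+t$ by Lemma~\ref{budget}.

The members of $P$ waste at least $|P|(t-2)-C$ in total. In the proof of
Lemma~\ref{budget} each was charged only $\ell_j\le L-2$ for its initial idling.
Hence $|P|(t-L)-C\le pf$. This gives $t-L\le4f+1$, so $\log_2L\le4f+9\le6f$.
\end{proof}

\section{An Algorithm for a Small System}\label{small}
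Both of our algorithms are built from the following step, which we call an
\emph{exchange}.

\begin{lemma}\label{exchange}
Suppose that $k$ processors have copies ready to send to one another, and that
each must send at most $\tau$ and receive at most $\tau$. Then this can be done in
time $\tau+k^2$.
\end{lemma}

\begin{proof}
Increase entries of the matrix of amounts until every row and column sums to
$\tau$. By Birkhoff's theorem the result is a sum of at most $k^2$ permutation
matrices with nonnegative weights of total $\tau$. Use one round for each, and
idle in place of the added amounts.
\end{proof}

The root can treat an index in two ways. It \emph{keeps} the index if it
duplicates it before sending it. It \emph{lends} the index if it sends its only
copy and later gets a copy back through its receiving port. Lending makes the
root faster than the other processors, so that successive blocks of the message
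can grow. Keeping makes it slower, so that they can shrink again.

\begin{lemma}\label{smallp}
$T^*\le R+O(p^3G(m,\eps))$.
\end{lemma}

\begin{proof}
Let $k=p-1$ and $G=G(m,\eps)$, and let $Q$ be the least even integer that is at
least $16pG$. Put
\[
g_1=1+\frac{\eps k}{k-1},\qquad g_2=1+\frac{\eps}{(1+\eps)(k-1)} .
\]
Cut the message into blocks of sizes $B_1,\dots,B_{2Q}$. The first $Q$ grow with
ratio $g_1$ and are lent. The last $Q$ start at $B_{Q+1}=B_Q$, shrink with ratio
$g_2$, and are kept. Both ratios are at least $e^{\eps/(4p)}$. By
Lemma~\ref{G}(i),
\[
m\ge B_1\tfrac Q2e^{\eps Q/(8p)}\ge B_1G(1+\eps\sqrt m)^2\ge B_1m/G .
\]
So $B_1\le G$, and likewise $B_{2Q}\le G$.

Each block has $k$ equal shares, one for each non-root processor. In stage $i$,
for $1\le i\le2Q+1$, the root sends out the shares of block $i$. Meanwhile each
non-root processor sends duplicates of its share of block $i-1$ to the other
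$k-1$, and also to the root if that block was lent. The first and last stages
take time $O(G+p^2)$. In any other stage write $B=B_i$ and $B'=B_{i-1}$.

If $i\le Q$, the root first sends $(B-B')/k$ to each processor in turn. Each
processor is free during the other $k-1$ turns, for time at least
$(k-1)(B-B')/k=\eps B'$. This is the time it needs to make its duplicates. An
exchange with $\tau=B'$ finishes the stage.

If $i=Q+1$, all $p$ processors duplicate for time $\eps B$, and an exchange with
$\tau=B$ follows.

If $i>Q+1$, the non-root processors make their duplicates and then exchange
among themselves a part $(B'-B)/k$ of each old share. Apart from start-ups this
takes time $\frac{k-1}{k}(\eps B'+B'-B)=\eps B$, during which the root duplicates
block $i$. An exchange with $\tau=B$ finishes the stage.

In each case every processor wastes $O(p^2)$, in the sense of
Section~\ref{lower}. The useful work totals $p(R-L)$, so the time is at most
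$R+O(G+p^2Q)$.
\end{proof}

\section{An Algorithm for a Large System}\label{large}
Let $K=2^{15}$ and $c=16K^2$, and assume $p>K^2$. Divide the non-root processors
into $n\ge K$ \emph{clusters}, each of size at least $K$ and less than $2K$.

The idea is that only a fraction of about $1/K$ of the traffic is urgent, namely
the part that brings one copy of each index into each cluster. This part can be
scheduled loosely. The rest stays inside clusters and can wait, so we use it to
fill the ports that the urgent part leaves empty.

\subsection{Operations on Clusters}
It is convenient to view the message as the rectangle $[0,m)\times[0,1)$, with
area as size. Only finitely many subrectangles will occur, so this is just a
relabeling. A \emph{piece} $X\subseteq[0,m)$ stands for $X\times[0,1)$. In a
cluster of size $k$, the \emph{share} of the $i$-th member is
$X\times[\frac{i-1}k,\frac ik)$. The cluster \emph{holds} $X$ if every member has
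its share, and has \emph{completed} $X$ if every member has all of $X$.

We use three operations. Each has a \emph{load} $\tau$: every member of a cluster
involved receives exactly $\tau$ of new data and sends at most $\tau$. Members
first duplicate all that they will send, and then an exchange takes place. By
Lemma~\ref{exchange} we may allot time $\eps\tau$ to the first part and $\tau+c$
to the second.

\paragraph{Completion} A cluster of size $k$ that holds $Y$ completes it. Each
member sends its share to the others, and $\tau=|Y|(k-1)/k$.

\paragraph{Transfer} A cluster $U$ of size $k$ that holds $X$ makes a cluster $V$
of size $k'$ hold it. We always omit from $X$ whatever $V$ already holds. At the
same time the members of $V$ use their shares to complete, for $U$, a piece of
size $|X|/(k-1)$ that both clusters hold. Every point of that piece goes to $k-1$
members of $U$. So each member of $U$ sends and receives $|X|/k$, and each member
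of $V$ sends and receives $|X|/k'$. Each cluster adds internal completion traffic
to the exchange, bringing its load up to $\tau=|X|/K$.

\paragraph{Feed} The root sends the shares of a new piece $X$ to a cluster of size
$k$, which also completes a piece of size $|X|$. Thus $\tau=|X|$. The members
return to the root their shares of a held piece $X'$ with $|X'|\le|X|$. Each
member sends $\tau-(|X|-|X'|)/k$, so the allotted time may be shortened by the
\emph{rebate} $\eps(|X|-|X'|)/k$. The root takes part only in the exchange.

The pieces completed during an operation are its \emph{filler}. Each member
receives at most $\tau$ of filler.

Fix times $t_0<\dots<t_{q+1}$ and points $0=Y_0<\dots<Y_q=m$. Set $Y_{q+1}=m$ and
$Y_j=0$ for $j<0$. \emph{Period} $i$ is $[t_{i-1},t_i)$ and \emph{block} $i$ is
$[Y_{i-1},Y_i)$. A \emph{skeleton} with slack $D\ge1$ is a timetable of feeds and
transfers in $[t_0,t_{q+1}]$ whose filler is not yet chosen. It may also contain
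\emph{reservations}. These are intervals before $t_{q+1}$ in which a cluster is
used for something else, and through which it comes to hold pieces of total size
at most $1$. No cluster is in two things at once, and we require the following.
\begin{enumerate}[(S1)]
\item Every cluster holds block $i$ at time $t_{i+1}$, and every operation lies
within two consecutive periods.
\item Every cluster has $O(q)$ operations and reservations, and its reservations
have total length $O(D)$.
\item Every cluster has taken the same total rebate $S_j$ in the feeds that end by
time $t_j$, and for $1\le j\le q+1$,
\[
t_j-t_0+S_j\le(1+\eps)Y_{j-3}+D .
\]
\end{enumerate}

\begin{lemma}\label{fill}
Given a skeleton, one can choose filler and add completions so that every cluster
completes the message by time
\[
t_0+(1+\eps)m-S_{q+1}+O(D+q).
\]
\end{lemma}

\begin{proof}
Add a dummy piece of size $2D+2$, which every cluster is deemed to hold at time
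$t_0$. Work on it stands for idling. For each cluster, cut its free time in
$[t_0,t_{q+1}]$ at the period boundaries, which gives $O(q)$ gaps. Fill each gap
longer than $c$ with one completion of exactly that duration.

Choose filler in order of starting time. Consider an operation of load $\tau$
that starts in period $i$, and a cluster involved in it. The operation ends by
$t_j$, where $j=\min\{i+1,q+1\}$. The loads of the cluster up to and including
this one sum to at most
\[
(t_j-t_0+S_j)/(1+\eps)\le Y_{i-2}+D .
\]
At the start of the operation all clusters hold the dummy piece and
$[0,Y_{i-2})$, a pool of size $Y_{i-2}+2D+2$. A member began with at most $D+1$ of
this pool. It has since gained at most $1$ from reservations and at most
$Y_{i-2}+D-\tau$ from operations. So it still lacks at least $\tau$. What it lacks
is exactly the other members' shares of the uncompleted part of the pool. Hence
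there is enough filler.

At time $t_{q+1}$ every cluster holds everything, and it finishes with one more
completion. Its loads sum to at most $m+2D+2$, since all data received is new.
Adding up its operations, reservations and unfilled gaps gives the bound.
\end{proof}

The next lemma spreads one block with a bounded number of transfers per cluster.
When clusters are numbered $1,\dots,\nu$, \emph{layer} $j$ consists of the numbers
$2^j,\dots,2^{j+1}-1$, and the parent of $u$ is $\lfloor u/2\rfloor$.

\begin{lemma}\label{spread}
Let a piece $X$ of size at most $B$ be split among the first $n'$ of $\nu$
clusters, each holding a part of size at most $2B/n'$. Suppose that each cluster
in layer $j$ is unavailable during at most two intervals, each of length at most
$\phi_j$. Then, with at most $15$ transfers per cluster, all $\nu$ clusters can be
made to hold $X$ within time
\[
\textstyle170B/K+25c\log_2(2\nu)+60\sum_j\phi_j .
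\]
\end{lemma}

\begin{proof}
A \emph{step} of size $x$ is a set of transfers of size at most $x$ between
disjoint pairs of clusters. Let $h$ be the largest integer with
$2^{2h+1}-1\le\nu$. There are four phases.

\emph{Gather.} From the deepest layer up, each of the clusters $2,\dots,n'$ passes
what it holds of $X$ to its parent. A subtree rooted in layer $j$ contains at
most $2n'2^{-j}$ of these clusters. So layer $j$ needs two steps of size
$4B2^{-j}$.

\emph{Scatter.} For $j=1,\dots,h$, each cluster in layer $j-1$ halves its piece and
passes one half to each child. This takes two steps of size $B2^{-j}$. Layer $h$
then holds the $2^h$ pieces of depth $h$ in a repeated halving of $X$.

\emph{Merge.} For $j=1,\dots,h$, suppose that each cluster in layer $h+j-1$ has
been given one piece of depth $h-j+1$, with all such pieces occurring equally
often. Pair these clusters so that partners have the two halves of a piece of
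depth $h-j$. Each pair passes both halves to four clusters of layer $h+j$. This
takes four steps of size $B2^{j-h-1}$.

\emph{Finish.} The $4^h$ clusters of layer $2h$ now hold $X$, and $\nu<8\cdot4^h$.
Three doubling steps of size $B$ reach all clusters.

There are at most $5\log_2(2\nu)$ steps, their sizes sum to at most
$(8+2+4+3)B=17B$, and each layer takes part in at most $15$ of them. Give a step
of size $x$ a window of length $5d+4\phi$. Here $d=2x/K+c$ bounds the duration of
its transfers, and $\phi$ is the largest $\phi_j$ among its layers. The two
clusters of a transfer have at most four unavailable intervals, so the window
contains an interval of length $d$ in which both are free. Summing the windows
gives the bound.
\end{proof}

\subsection{The Segmentation}
Let $F=A\Delta$, where $A\ge1$ is a sufficiently large absolute constant. Bounds
written $O(\Delta)$ in this subsection and in Lemmas~\ref{caseone}
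and~\ref{casetwo} do not depend on $A$, so they can be made smaller than any
fixed fraction of $F$. Note that $\Delta\ge\ln2$. Put $\delta=\eps/(p-1)$ and
\begin{align*}
\Lambda(y)&=\min\{\eps y,\;pF+\delta(m-y)\},\\
b(y)&=F+\Lambda(y)/40 .
\end{align*}
Here $\Lambda$ is the lead that the root can build up. Its two branches
correspond to the two cases of Lemma~\ref{window}. Define
\[
B_i=b(Y_{i-1}),\qquad Y_i=\min\{m,\,Y_{i-1}+B_i\},
\]
and let $q$ be least with $Y_q=m$. Block $i$ has size $B_i$, except that block $q$
may be smaller.

The function $b$ is Lipschitz with constant $1/40$. Therefore
$|B_{i+1}-B_i|\le B_i/40$, and
\begin{equation}\label{eq:near}
B_i\le1.1\,b(Y_j)\quad\text{for } j-2\le i\le j .
\end{equation}
The integral of $1/b$ over any block but the last is at least $1/2$, and
\[
\frac1{b(y)}\le\frac{40}{F+\eps y}+\frac{40}{pF+\eps(m-y)/p}.
\]
So Lemma~\ref{G} gives $q\le1+160\Delta$.

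By~\eqref{eq:near} we have $(1+\eps)(Y_j-Y_{j-3})\le7b(Y_j)$. Also
$20b=20F+\Lambda/2$. Hence (S3) holds with $D=22F$ provided that
\begin{multline}\label{eq:goal}
t_j-t_0+S_j\\
\le(1+\eps)Y_j-\tfrac12\Lambda(Y_j)+13b(Y_j)+2F .
\end{multline}

Finally, let $N$ be the power of two in $[mL,2mL)$. By Lemma~\ref{G}(i),
$\log_2(8N)=O(\Delta)$.

\subsection{Proof of Optimality}
We construct the skeleton in two ways. If $n<4N$, then $L=O(\Delta)$ and the
difficulty is to balance the computation. If $n\ge4N$, then the root's part of
the computation is negligible and the difficulty is the latency.

\begin{lemma}\label{caseone}
If $n<4N$, there is a skeleton with $D=22F$, $t_0=0$ and
$S_{q+1}\ge\eps m/p-2F$, which leaves the root with one copy of every index.
\end{lemma}

\begin{proof}
Let $m_1$ be the largest $y\le m$ with $\Lambda(y)=\eps y$. Then
\begin{equation}\label{eq:lead}
\Lambda(y)=\eps y-(\eps+\delta)(y-m_1)^+ .
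\end{equation}
Call block $i$ \emph{narrow} if $\eps Y_{i-1}<pF$, and \emph{wide} otherwise. A
narrow block has size at most $F+pF/40$. The last narrow block and the last two
blocks are \emph{exceptional}. The root lends the indices below $m_1$ that lie in
non-exceptional blocks, and keeps all others.

\emph{Feeds.} A narrow block is divided among the first $K$ clusters, and a wide
block among all $n$, in proportion to their sizes. All pieces of a block contain
the same fraction of lent indices. In period $i\le q$ the root takes the pieces
of block $i$ in the order of their clusters. For each piece $X$ it duplicates the
kept part and then runs the exchange of a feed, which is allotted time $|X|+c$.
The cluster does its own duplicating immediately before this exchange. It takes
the rebate only if the block is wide.

The root works without pause, except that it idles for $F$ at the start of period
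$1$ and for $B_q$ at the end of period $q$. Period $q+1$ consists of idle time
$B_{q+1}$. This defines the $t_j$, and period $i$ has length at least $B_i$.

In its feed for block $i$, a cluster returns the lent part of its piece of block
$i-1$. If that part is nonempty, then block $i$ is divided in the same
proportions as block $i-1$ and has full size. Since $b$ is nondecreasing on
$[0,m_1]$ and Lipschitz, that size satisfies
\[
B_i\ge B_{i-1}-(Y_{i-1}-m_1)^+ .
\]
The right side is the size of the lent part of block $i-1$. So $|X'|\le|X|$, and
all lent indices are returned.

Between two consecutive exchanges with one cluster, the root serves at least
$K-1$ other clusters. Each of them gets a piece at least a third as large as this
cluster's next piece. So the feeds of a cluster do not overlap. A piece of block
$i$ has size at most $2B_i/K$, so its feed lies within periods $i-1$ and $i$
(within period $1$ if $i=1$).

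\emph{Transfers.} In period $i+1$ apply Lemma~\ref{spread} to block $i$, with
$\nu=n$ and $B=B_i$. The unavailable intervals are the feeds of blocks $i+1$ and
$i+2$. If such a block is divided among $n''\in\{K,n\}$ clusters, its feeds last
at most $5B_i/n''+c$ and touch at most $\log_2(2n'')$ layers. Hence
\[
\textstyle\sum_j\phi_j\le160B_i/K+c\log_2(2n).
\]
Since $\log_2(2n)=O(\Delta)$, the time needed is at most
\[
9770B_i/K+85c\log_2(2n)\le B_i/3+F/2\le B_{i+1}.
\]
This proves (S1) and (S2).

\emph{Slack.} Let $\kappa_j$ be the size of the kept part of $[0,Y_j)$, and write
$b=b(Y_j)$. Suppose that the last narrow block is among the first $j$ blocks and
is not block $q$. Then $\Lambda(Y_j)\ge pF$, so its size is at most $b$. Any other
exceptional block among the first $j$ has size at most $1.1b$ by~\eqref{eq:near}.
Thus
\[
\kappa_j\le(Y_j-m_1)^++3.3b .
\]
The terms $c$ in the root's exchanges add up to at most $cKq\le F$ for narrow
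blocks, and to at most $cnq\le pF/2$ for wide blocks. If a wide block has been fed
by time $t_j$, then $\Lambda(Y_j)\ge pF$. Therefore
\[
t_j\le Y_j+\eps\kappa_j+2.2b+2F+\tfrac12\Lambda(Y_j).
\]
The rebate for a wide block is the same for every cluster. It equals $\delta$
times the difference between the size of that block and the lent part of the
previous one. Summing gives $S_j\le\delta(\kappa_j+1.1b)$. Adding the bounds on
$t_j$ and $S_j$, and using~\eqref{eq:lead} and $\eps+\delta\le2$, we
get~\eqref{eq:goal}.

\emph{Total rebate.} $S_{q+1}$ is $\delta$ times the size of the kept part of the
wide blocks. All indices beyond $m_1$ are kept. If $m_1<m$ then $\eps m_1\ge pF$,
so at most one narrow block extends beyond $m_1$. Hence
$S_{q+1}\ge\delta(m-m_1)-F$. Finally, $\eps+\delta=p\delta$ and $\Lambda(m)\le pF$,
so~\eqref{eq:lead} gives $\delta(m-m_1)\ge\eps m/p-F$.
\end{proof}

\begin{lemma}\label{casetwo}
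If $n\ge4N$, there is a skeleton with $D=22F$, $t_0=L$ and no rebates, which
leaves the root with one copy of every index.
\end{lemma}

\begin{proof}
Here $m\le p$, so $\Lambda(y)=\eps y$. Cut the message into $N$ equal intervals,
called \emph{atoms}, of size $\sigma=m/N\le1/L$. Also cut it into \emph{chunks} of
size $w$, where $w$ is the largest of $m,m/2,m/4,\dots$ that is at most $8\Delta$.
A chunk is a union of atoms, and either $w=m$ or $w>4\Delta$.

Divide the clusters into \emph{groups} of at least $4N$ and fewer than $8N$. In
each group, assign to each atom its own \emph{target} cluster. There are no feeds.
Atoms reach their targets through single processors called \emph{helpers}, which
duplicate all that they send. We will need fewer than $2N$ helpers for splitting,
and $N$ per group for spreading. So each helper can be taken from a different
non-target cluster, which is reserved while the helper works.

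\emph{Splitting.} The root lends the chunks in order, without pause from time $0$,
each to a new helper. That helper at once returns a duplicate. The returns are
spaced like the original packets, so they do not collide. The chunk is then
halved repeatedly along a binary tree of new helpers until it is cut into atoms.
This takes time $O(w+\log N)=O(\Delta)$.

The root has sent the chunk containing $y$ by time $y+y/w+1+w$. We claim that
$y/w\le\eps y/2+\Delta+1$. This is clear if $w=m$. Otherwise, by Lemma~\ref{G}(i),
$w>4\Delta\ge2\min\{\sqrt m,1/\eps\}$. So either $y/w\le\eps y/2$, or
$y/w\le\sqrt m/2\le\Delta$.

\emph{Spreading.} Each atom is passed to a new helper and spread from there in
rounds of length $1+2/L$, until there is one helper for each group. In each of
the $d=\lceil2\log_2L\rceil$ rounds after it receives the atom, a helper passes it
to a new one. Without stopping, the number $a_s$ of helpers after $s$ rounds would
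satisfy
\[
a_0=1,\qquad a_{s+1}=2a_s-a_{s-d},
\]
with $a_s=0$ for $s<0$. If all earlier ratios are at least $3/2$, then
$a_{s-d}\le(2/3)^da_s\le a_s/L$. So $a_{s+1}\ge(2-1/L)a_s$ by induction. For
$s=\lceil L\rceil+2$ this gives $a_s\ge2^s(1-s/(2L))\ge p$. Hence the rounds take
time $L+O(1)$.

As soon as a helper has finished its rounds, it sends the shares of the atom to
the target in its assigned group. That target is reserved for time $O(1)$. Each
helper works during a single interval of length $O(\Delta)$. All work on the
atoms that meet $[0,y)$ ends by time $L+(1+\eps/2)y+O(\Delta)$. So with
\[
t_j=L+F+(1+\eps/2)(B_1+\dots+B_j)\quad(j\ge1),
\]
the atoms that meet block $i$ are at their targets by time $t_i$.

\emph{Transfers.} Block $i$ meets $n'\le B_i/\sigma+2\le2B_i/\sigma$ atoms. In each
group, number their targets first, then the other targets, and then the remaining
clusters. In period $i+1$ apply Lemma~\ref{spread} to block $i$ in every group.
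The clusters of helpers have numbers between $N$ and $8N$, so they lie in at most
three layers. Hence $\sum_j\phi_j=O(\log N)+O(\Delta)=O(\Delta)$, and the time
needed is at most $B_i/3+F/2\le B_{i+1}$. This proves (S1) and (S2).

By~\eqref{eq:near} we have $B_1+\dots+B_j\le Y_j+2.2b(Y_j)$, which
gives~\eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2>0$ such that, in the model of
Section~\ref{model}, for all $p\ge3$, $m\ge1$ and $0\le\eps\le1$,
\[
R+c_1\Delta-9\;\le\;T^*\;\le\;R+c_2\Delta .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemmas~\ref{lowG} and~\ref{lowL}. For $p\le K^2$ the
upper bound is Lemma~\ref{smallp}.

For $p>K^2$, fix $A$ and apply Lemma~\ref{fill} to the skeleton of
Lemma~\ref{caseone} or Lemma~\ref{casetwo}. We have $D+q=O(\Delta)$. In the first
case the time is at most $(1+\eps)m-\eps m/p+O(\Delta)$. In the second it is at
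most $L+(1+\eps)m+O(\Delta)$, and there $\eps m/p\le1$. Both are at most
$R+O(\Delta)$.

Every non-root processor sends only duplicates, so it retains what it receives.
We ignored the copies retained by helpers, so a helper may receive an index
twice. In that case delete the later copy from its packet, together with the
duplication that made it. Now every processor ends with exactly one copy of every
index. Reversing time gives the reduction.
\end{proof}

\subsection{Theoretical Results}
We return to the original units and compare the optimum with~\eqref{eq:pipe}.

\begin{corollary}\label{cor}
Assume the model of Section~\ref{model}, with $p\ge3$, $\gamma\le\beta$ and
$\beta m\ge\alpha$.
\begin{enumerate}[(i)]
\item For $\gamma=0$, and so for broadcast, the optimal time is
\[
\alpha\log_2p+\beta m+\Theta\big(\sqrt{\alpha\beta m}+\alpha\log\log p\big)
\]
as soon as $p$ or $\beta m/\alpha$ exceeds an absolute constant.
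\item For fixed $p,\alpha,\beta$ and $\gamma>0$, we have $T^*=R+\Theta(\log m)$ as
$m\to\infty$.
\item As $p\to\infty$, we have $T_{eq}/T^*\le2+o(1)$ uniformly in the other
parameters, and $T_{eq}/T^*\to2$ when $(\beta+\gamma)m=\alpha\log_2p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow by evaluating $\Delta$. For (iii), work in normalized
units. Lemma~\ref{G}(i) gives $\Delta\le\log_2L+2\sqrt m=o(L+m)$, so
$T^*=(1+o(1))(L+(1+\eps)m)$. Now use $(\sqrt a+\sqrt b)^2\le2(a+b)$, which is an
equality for $a=b$.
\end{proof}

\section{Conclusion}\label{conc}
For a divisible message, with $p\ge3$, $\gamma\le\beta$ and $\beta m\ge\alpha$, we
have determined the order of the gap between an optimal bidirectional reduction
and the reference line~\eqref{eq:ref}, up to an additive $O(\alpha)$. For large $p$,
the time~\eqref{eq:pipe} conjectured for bi-greedy can be improved by a factor
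approaching two, and by no more. Unequal segments and a suitable placement of the
computation, both suggested in~\cite{LL}, bring the gap on a fixed machine with
$\gamma>0$ down to a logarithm of the message size.

We have not optimized the constants, and those of Section~\ref{large} are far too
large for present machines. The algorithm of Section~\ref{small} is simple enough
to try, but we have not tested it. The lower bound also holds for messages made
of indivisible elements, while the upper bound uses very small pieces and is not
claimed for that setting. We leave the case $\gamma>\beta$ open.

\end{document}
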